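# Iterative regularization with an unrestricted line search—how $L^1$ and TV penalty terms differ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated iteration of Boţ and Hein for linear ill-posed equations finds its step size by a line search on an *a priori* bounded interval. We ask whether this bound can be removed when the penalty term is a seminorm plus a squared Hilbert space norm and the iteration starts at zero. For weighted $L^1$ and $\ell^1$ seminorms and a Hilbert data space it can: the iteration converges strongly and, with the discrepancy principle, is a regularization method. For the total variation on an interval, convergence is lost. We construct an injective compact operator between Hilbert spaces, and a solution with one jump satisfying the source condition, for which the noise-free iterates have no strongly convergent subsequence. For a non-injective operator they can converge to a wrong solution. Nevertheless, for positive noise levels and uniformly smooth data spaces, the penalty of the stopped iterate is at most a fixed multiple of the minimal one. Hence the TV iteration on an interval regularizes every injective equation with a solution of bounded variation and such a data space, even when it diverges for exact data.

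## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be a bounded linear operator from a real Hilbert space into a uniformly smooth real Banach space. We want to recover a solution of

$$Ax=y \tag{1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$, where $\delta\ge0$. Prior knowledge is expressed by a penalty functional

$$P(x):=R(x)+\frac1{2\beta}\|x\|^2,\qquad\beta>0, \tag{2}$$

where $R$ is a seminorm which may take the value $+\infty$.

As an alternative to Tikhonov regularization, Boţ and Hein [3], building on [6], proposed an iteration that can be written as

$$x_{n+1}^*:=x_n^*-t_nA^\star\psi_n,\qquad x_{n+1}:=\nabla P^*(x_{n+1}^*).$$

Its ingredients are the following.

- $A^\star$ is the adjoint of $A$, and $P^*$ is the conjugate of $P$.
- $\psi_n\in\mathcal Y^*$ is the norming functional of the residual $r_n:=Ax_n-y^\delta$, that is, $\|\psi_n\|=1$ and $\langle\psi_n,r_n\rangle=\|r_n\|$.
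- The step size satisfies $t_n\le\bar\mu\|r_n\|$, where $\bar\mu$ is fixed in advance.

Their two applications are (2) with the $L^1$ norm and with the total variation. They also give two step-size rules. The explicit rule [3, algorithm 4.1] allows $\bar\mu=+\infty$, whereas the accelerated rule [3, algorithm 6.1], a line search, requires $\bar\mu<+\infty$. A finite bound cuts off the long steps that the line search is meant to find, so it is natural to ask whether it is needed.

The results known to us do not decide this. The convergence theory of Jin and Wang [9] and the rates of Jin [8] cover $L^1$ and TV penalties, but with explicit step sizes. Unrestricted line searches, which are Bregman projections, were studied for smooth norm penalties in [14, 15]. There convergence is weak in general and strong under additional hypotheses. The closest result is that of Lorenz, Schöpfer and Wenger [12]. They prove convergence of the unrestricted line search for finite-valued strongly convex penalties on $\mathbb R^d$, and report that it outperforms the explicit rule. Their proof uses compactness of the dual iterates, which is not available here. Finally, steepest descent with exact line search is known to have non-convergent iterates for specially designed convex functions [2, 5]. In our question the penalty is prescribed, and only the equation can be chosen.

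We show that, for $\bar\mu=+\infty$ and $x_0^*=0$, the two applications in [3] behave differently.

- If $\mathcal Y$ is a Hilbert space and $R$ is a weighted $L^1$ seminorm on any $\sigma$-finite measure space, the method converges and regularizes (theorems 5.1 and 5.2).
- If $R$ is the total variation on an interval, the noise-free iteration can diverge in norm, although $\mathcal Y$ is a Hilbert space, $A$ is injective and the source condition holds. For non-injective $A$ it can converge to a wrong solution (theorem 6.1).
- For $\delta>0$, the iterate selected by the discrepancy principle has a uniformly bounded penalty (theorem 7.1). Therefore the TV method on an interval still regularizes whenever (1) has exactly one solution of bounded variation (corollary 7.1).

Regularization is usually deduced from convergence for exact data. Here it holds although that convergence fails.

Section 2 explains what the bound $\bar\mu$ is used for. Sections 3 and 4 provide the tools from convex analysis and the algorithm. The three results are proved in sections 5, 6 and 7.

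## 2. Motivation—the role of the upper bound

Let $\delta=0$. The usual proofs of strong convergence rest on $\sum_n t_n\|r_n\|<+\infty$. For finite $\bar\mu$ this follows from $\sum_n\|r_n\|^2<+\infty$. For the unrestricted line search we have instead

$$t_n\|r_n\|=\langle x_n^*-x_{n+1}^*,x_n-x_{n+1}\rangle .$$

The right-hand side is the sum of the two Bregman distances between $x_n$ and $x_{n+1}$, and the descent property controls only one of them. For non-smooth penalties they can be very different. Consider, for example, two unit step functions with jumps at neighbouring points. Subgradients of the total variation can be chosen so that one distance is $0$ and the other is $2$. This leads to three questions.

(1) Which penalties make the bound $\bar\mu$ superfluous?

(2) Can the asymmetry of the Bregman distance really destroy convergence?

(3) If it does, what happens for noisy data?

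## 3. Elements of convex analysis

We identify $\mathcal X^*$ with $\mathcal X$. Let $R:\mathcal X\to[0,+\infty]$ be convex and lower semicontinuous, with $R(0)=0$ and $R(cx)=|c|R(x)$ for $c\neq0$. Then $\operatorname{dom}R$ is a linear subspace, and

$$p\in\partial R(x)\iff \langle p,x\rangle=R(x)\ \text{ and }\ |\langle p,u\rangle|\le R(u)\quad\forall u\in\mathcal X. \tag{3}$$

For $P$ from (2) we have $\partial P(x)=\partial R(x)+x/\beta$. The conjugate $P^*$ is finite and has a Lipschitz continuous gradient, and $x=\nabla P^*(x^*)$ is equivalent to $x^*\in\partial P(x)$, see [17, corollary 3.5.11]. For such a pair, (3) shows that the Bregman distance satisfies

$$\begin{aligned}\Delta_{x^*}(u,x)&:=P(u)-P(x)-\langle x^*,u-x\rangle\\&\;=P(u)+\frac1{2\beta}\|x\|^2-\langle x^*,u\rangle\ \ge\ \frac1{2\beta}\|u-x\|^2 .\end{aligned} \tag{4}$$

All our positive results come from the following identity for the *sum* of two subgradients.

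**Lemma 3.1.** *Let $p\in\partial R(x)$, $\tilde p\in\partial R(\tilde x)$, $x^*:=p+x/\beta$, $\tilde x^*:=\tilde p+\tilde x/\beta$ and $u\in\operatorname{dom}R$. Then $\langle p+\tilde p,x\rangle\ge0$ and*

$$\begin{aligned}\langle x^*+\tilde x^*,x-u\rangle={}&\Delta_{x^*}(u,x)+\Delta_{\tilde x^*}(u,\tilde x)-2P(u)\\&+\langle p+\tilde p,x\rangle+\frac1\beta\|x\|^2-\frac1{2\beta}\|\tilde x-x\|^2 .\end{aligned}$$

**Proof.** By (3), $\langle p,x\rangle=R(x)$ and $\langle\tilde p,x\rangle\ge-R(x)$. For the identity, express $\langle x^*,u\rangle$ and $\langle\tilde x^*,u\rangle$ by (4) and use

$$\langle x+\tilde x,x\rangle-\tfrac12\|x\|^2-\tfrac12\|\tilde x\|^2=\|x\|^2-\tfrac12\|\tilde x-x\|^2.\qquad\square$$

## 4. The algorithm and basic estimates

The following assumptions are in force from now on.

(A1) $\mathcal Y$ is a uniformly smooth Banach space.

(A2) $\mathcal X$ is a Hilbert space.

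(A3) $P$ is given by (2), with $R$ as in section 3.

(A4) Equation (1) has a solution in $\operatorname{dom}R$.

Since $P$ is strongly convex and lower semicontinuous, exactly one solution of (1) minimizes $P$. We call it $x^\dagger$. The dependence of the iterates on the data is suppressed in the notation.

**Algorithm 4.1.**

(S0) *Choose $\tau>1$. Put $x_0^*:=x_0:=0$ and $n:=0$.*

(S1) *Put $r_n:=Ax_n-y^\delta$. If $\|r_n\|\le\tau\delta$, stop with $N=N(\delta,y^\delta):=n$.*

(S2) *Let $\psi_n$ be the norming functional of $r_n$, and let $t_n$ be any minimizer on $[0,+\infty)$ of*
$$f_n(t):=P^*(x_n^*-tA^\star\psi_n)+t\big(\langle\psi_n,y^\delta\rangle+\delta\big).$$

(S3) *Put $x_{n+1}^*:=x_n^*-t_nA^\star\psi_n$ and $x_{n+1}:=\nabla P^*(x_{n+1}^*)$. Increase $n$ by one and return to (S1).*

The substitution $t=\mu\|r_n\|^{p-1}$, where $p$ is the exponent of the residual term in [3], turns $f_n$ into the function in [3, equation (7)]. Thus this is [3, algorithm 6.1] without the upper bound. That algorithm selects the greatest minimizer, while our results hold for every selection. We write

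$$\Delta_n:=\Delta_{x_n^*}(x^\dagger,x_n),\qquad \lambda_n:=-\sum_{k<n}t_k\psi_k,\qquad \Gamma_n:=\langle\lambda_n+\lambda_{n+1},Ax_n-y\rangle .$$

Then $\Delta_0=P(x^\dagger)$, $x_n^*=A^\star\lambda_n$ and $\Gamma_n=\langle x_n^*+x_{n+1}^*,x_n-x^\dagger\rangle$.

**Lemma 4.1.** *Suppose that the algorithm reaches the index $n$ and does not stop there.*

*(i) We have $f_n(t)\to+\infty$ as $t\to+\infty$. The minimizers $t_n$ exist, are positive, and are characterized by*
$$\langle\psi_n,Ax_{n+1}-y^\delta\rangle=\delta. \tag{5}$$

*(ii) The following estimates hold:*
$$\Delta_n-\Delta_{n+1}\ge\frac1{2\beta}\|x_{n+1}-x_n\|^2+t_n\big(\delta-\langle\psi_n,y-y^\delta\rangle\big), \tag{6}$$
$$(1-\tau^{-1})\|r_n\|\le\|A\|\,\|x_{n+1}-x_n\|, \tag{7}$$
$$\Gamma_n\ge-2P(x^\dagger). \tag{8}$$

**Proof.** (i) Put $u:=2x^\dagger-x_n\in\operatorname{dom}R$, so that $Au-y^\delta=2(y-y^\delta)-r_n$. The Young–Fenchel inequality gives

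$$f_n(t)\ge\langle x_n^*,u\rangle-P(u)+t(\|r_n\|-\delta),$$

and the right-hand side tends to $+\infty$. The function $f_n$ is convex and differentiable, with $f_n'(0)=\delta-\|r_n\|<0$. The equation $f_n'(t_n)=0$ is (5).

(ii) The definition of the Bregman distance yields

$$\Delta_n-\Delta_{n+1}=\Delta_{x_n^*}(x_{n+1},x_n)+t_n\langle\psi_n,Ax_{n+1}-y\rangle ,$$

so (6) follows from (4) and (5). By (5) we also have $\|r_n\|-\delta=\langle\psi_n,A(x_n-x_{n+1})\rangle$, which gives (7). Both terms on the right of (6) are non-negative. Hence $\|x_{n+1}-x_n\|^2\le2\beta\Delta_n$, and lemma 3.1 gives (8). $\square$

In particular, $\Delta_n$ decreases and the iterates $x_n$ are bounded. For $\delta>0$, (6) and (7) show that the algorithm stops. If $\delta=0$ and it does not stop, they show that

$$\|x_{n+1}-x_n\|\to0\qquad\text{and}\qquad r_n\to0 . \tag{9}$$

## 5. Convergence results for $L^1$ regularization

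Let $(\Omega,\nu)$ be a $\sigma$-finite measure space and let $\omega:\Omega\to[0,+\infty)$ be measurable. In this section

$$\mathcal X=L^2(\Omega,\nu),\qquad R(x)=\int_\Omega\omega|x|\,\mathrm d\nu . \tag{10}$$

This includes the $L^1$ penalty of [3]. It also includes weighted $\ell^1$ penalties on $\ell^2$, whose domain, like that of the total variation, may have empty interior. We strengthen (A1) to

(A1′) $\mathcal Y$ is a Hilbert space.

As in Fejér-type arguments for gradient methods [10], we follow the norm of the dual variable $\lambda_n$. Lemma 3.1 takes the place of a condition on the step size.

**Theorem 5.1.** *Assume (A1′), (A4) and (10), and let $\delta=0$. Then algorithm 4.1 either stops with $\Delta_N=0$ and $x_N=x^\dagger$, or $\Delta_n\to0$ and $x_n\to x^\dagger$ strongly.*

**Proof.** If the algorithm stops, then $Ax_N=y$ and $x_N^*=A^\star\lambda_N$ give $\Delta_N=P(x^\dagger)-P(x_N)\le0$, and (4) applies. Otherwise, suppose that $c:=\lim\Delta_n>0$. We claim that

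$$\liminf_{n\to\infty}\Gamma_n\ge2c. \tag{11}$$

Pass to a subsequence along which $\Gamma_n$ tends to its lower limit and $x_n\rightharpoonup\tilde x$. By (9), $A\tilde x=y$.

The functions $p_n:=x_n^*-x_n/\beta$ satisfy $|p_n|\le\omega$ and $p_nx_n=\omega|x_n|$ almost everywhere. Therefore

$$(p_n+p_{n+1})x_n\ge\max\{0,\ 2\omega|x_n|-2\omega|x_{n+1}-x_n|\}\quad\text{a.e.}$$

Let $E\subseteq\Omega$ satisfy $\int_E\omega^2\,\mathrm d\nu<+\infty$. Using the second bound on $E$ and the first outside $E$, we get

$$\langle p_n+p_{n+1},x_n\rangle\ge2\int_E\omega|x_n|\,\mathrm d\nu-2\|\omega\|_{L^2(E)}\|x_{n+1}-x_n\| .$$

Lemma 3.1, (9) and weak lower semicontinuity now give

$$\liminf\Gamma_n\ge2c-2P(x^\dagger)+2\int_E\omega|\tilde x|\,\mathrm d\nu+\frac1\beta\|\tilde x\|^2 .$$

Let $E$ increase to $\Omega$. Since $P(\tilde x)\ge P(x^\dagger)$, we obtain (11).

By (A1′), $\psi_n=r_n/\|r_n\|$, and hence

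$$\|\lambda_n\|^2-\|\lambda_{n+1}\|^2=\frac{t_n}{\|r_n\|}\,\Gamma_n .$$

By (11), $\|\lambda_n\|$ eventually decreases, so it is bounded. But then $\Gamma_n=\langle\lambda_n+\lambda_{n+1},r_n\rangle\to0$, which contradicts (11). Thus $\Delta_n\to0$, and (4) gives $x_n\to x^\dagger$. $\square$

For noisy data, the obstacle noted in [3] is that the step size is not known to depend continuously on $\delta$. Since theorem 5.1 holds for every selection of minimizers, a subsequence argument avoids this issue; compare [13].

**Theorem 5.2.** *Assume (A1′), (A4) and (10). Then $x_{N(\delta,y^\delta)}\to x^\dagger$ strongly as $\delta\to0$.*

**Proof.** Otherwise, by (4), there are $c>0$ and runs of the algorithm with noise levels $\delta_k\to0$ and stopping indices $N_k$ such that $\Delta^k_n\ge c$ for all $n\le N_k$. Here the superscript marks the run. We construct a noise-free run with $\Delta_n\ge c$ for all $n$, contrary to theorem 5.1.

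Suppose that this run is defined up to the index $n$, and that $N_k\ge n$ and $x_n^{*,k}\to x_n^*$ along a subsequence. This is true for $n=0$. Then $x_n^k\to x_n$, and (4) gives $\Delta_n\ge c$. By theorem 5.1, $r_n\ne0$. Hence $N_k>n$ for large $k$, $\psi_n^k\to\psi_n$, and $f_n^k\to f_n$ pointwise.

By lemma 4.1(i) there is $T>0$ with $f_n(T)>f_n(0)$. The same inequality holds for $f_n^k$ when $k$ is large, so $t_n^k\le T$ by convexity. Along a further subsequence, $t_n^k$ converges to some $t_n$. Passing to the limit in (5) shows that $t_n$ minimizes $f_n$. With this step size, $x_{n+1}^{*,k}\to x_{n+1}^*$, which completes the induction. $\square$

## 6. TV regularization with exact data

In this section $\mathcal X=L^2(-1,1)$, $R=TV$ and $\delta=0$. For $\sigma\in(-1,1)$, let $\chi_\sigma$ be the characteristic function of $(\sigma,1)$. By a step function we mean a finite sum $x=\sum_{\sigma\in S}[x]_\sigma\chi_\sigma$ with non-zero jumps $[x]_\sigma$. Its total variation is $\sum_{\sigma\in S}|[x]_\sigma|$.

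If $q$ is Lipschitz continuous with $q(\pm1)=0$ and $|q|\le1$, then $|\langle q',u\rangle|\le TV(u)$ for all $u$, and $\langle-q',\chi_\sigma\rangle=q(\sigma)$. For such $q$, (3) yields

$$q(\sigma)=\operatorname{sign}[x]_\sigma\ \ \forall\sigma\in S\quad\Longrightarrow\quad x/\beta-q'\in\partial P(x). \tag{12}$$

### 6.1. Prescribing the iterates

We first choose the iterates and then build a problem that produces them, as is done in worst-case constructions such as [11, 16]. The total variation permits this because (12) fixes $q$ only at the jumps of $x$. If different iterates jump at different points, their subgradients can be adjusted almost independently.

**Proposition 6.1.** *Put $x_1:=\frac34\chi_{1/3}$, $x_2:=\frac12\chi_{2/3}$ and $x_\infty:=\chi_0$. Let $x_3,x_4,\dots$ be non-negative step functions which equal $1$ on $(0,1)$ and have jump sets $S_j\subset(-\frac34,0)$. Assume that there is $C\ge1$ such that, for all $j\ge3$:*

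*(a) $\langle x_j-x_{j+1},x_{j+1}\rangle\ge0$ and $\int x_j\ne\int x_{j+1}$;*

*(b) $TV(x_j)\le C\sqrt j$;*

*(c) $S_j$ is disjoint from every other $S_i$, and each of its points has distance at least $j^{-C}$ from all other points of $\{-\frac34,0\}\cup\bigcup_{i\ge3}S_i$.*

*Then, for every sufficiently large $\beta$, there are a Hilbert space $\mathcal Y$ and a compact operator $A:\mathcal X\to\mathcal Y$ with the following properties.*

*(i) The source condition $\partial P(x_\infty)\cap\mathcal R(A^\star)\neq\emptyset$ holds. In particular, $x^\dagger=x_\infty$ for $y:=Ax_\infty$.*

*(ii) For these data, every line search in algorithm 4.1 has exactly one minimizer, and the iterates are $x_1,x_2,x_3,\dots$*

*If the jump points accumulate only at $0$, then $A$ can be chosen injective.*

**Proof.** We also write $S_1,S_2,S_\infty$ for the jump sets of $x_1,x_2,x_\infty$. By (a), $\|x_j\|\le\|x_3\|$ for $j\ge3$. Hence $\beta^{-1}\langle x_n,x_j\rangle=O(\beta^{-1})$, and all terms $O(\beta^{-1})$ below are uniform in $n$ and $j$.

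*Step 1. The dual trajectory.* For $1\le j\le\infty$ put

$$T_j:=TV(x_j),\qquad w_j:=T_j+\beta^{-1}\|x_j\|^2.$$

For $3\le j<\infty$ we have $T_j\ge1$ and $\|x_j\|>1$, so that $w_2<w_1<w_\infty=1+\beta^{-1}<w_j$. Define

$$b_1:=b_2:=w_1,\qquad b_n:=w_\infty\quad(3\le n\le\infty),$$

$$c_1:=c_1':=c_2:=c_2':=\tfrac12,\qquad c_j:=w_j-w_\infty,\quad c_j':=c_j+1\quad(3\le j<\infty).$$

Starting from $s_0:=s_1:=1$, define positive numbers by

$$\mu_j:=s_{j-1}^2/c_j,\qquad s_{j+1}^2:=\mu_jc_j'\qquad(j\ge1).$$

For $j\ge3$ we have $s_{j+1}^2/s_{j-1}^2=1+1/c_j$, and $c_j=O(\sqrt j)$ by (b). Thus $s_j$ grows faster than every power of $j$. Finally, define $a>0$ and $\mu_0$ by

$$a^2:=\frac{\mu_2(1-w_2/w_1)}{w_\infty-w_1},\qquad\mu_0:=a^2w_1 .$$

Let $\mathcal H$ be a Hilbert space with orthonormal basis $e_*,e_0,e_1,\dots$ Put $v_n:=s_{n-1}e_{n-1}+s_ne_n$ for $n\ge1$, $v_\infty:=0$, and

$$y:=e_*/a,\qquad\lambda_0:=0,\qquad\lambda_n:=ab_ne_*+v_n-v_1\quad(1\le n\le\infty).$$

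Set $r_j:=(\lambda_j-\lambda_{j+1})/\mu_j$ for $0\le j<\infty$, and $r_\infty:=0$. Then $r_0=-y$ and

$$\mu_jr_j=s_{j-1}e_{j-1}-s_{j+1}e_{j+1}-a(b_{j+1}-b_j)e_*\qquad(1\le j<\infty). \tag{13}$$

The last term occurs only for $j=2$. Consequently

$$r_j\ne0\quad\text{and}\quad\langle r_j,r_{j+1}\rangle=0\qquad(0\le j<\infty). \tag{14}$$

*Step 2. The required pairings.* We want $A^\star\lambda_n\in\partial P(x_n)$ and $Ax_j=y+r_j$. So the subgradient at $x_n$, tested with $x_j$, must give

$$E_{nj}:=\langle\lambda_n,y+r_j\rangle\qquad(1\le n,j\le\infty).$$

Put $G_{nj}:=\langle v_n,r_j\rangle$. For finite indices, (13) gives $G_{nj}=c_j$ if $n\in\{j-1,j\}$ and $G_{nj}=-c_j'$ if $n\in\{j+1,j+2\}$. In all other cases $G_{nj}=0$. By the choice of $a$,

$$E_{n1}=b_n+G_{n1}-\tfrac12,\qquad E_{n2}=\frac{w_2}{w_1}b_n+G_{n2}-\tfrac12,\qquad E_{nj}=b_n+G_{nj}\quad(3\le j\le\infty).$$

Let $I_n:=\{1,2\}\cup\{j\ge3:n-2\le j\le n+1\}$ for finite $n$, and $I_\infty:=\{1,2\}$. Then $E_{nj}=b_n$ for $j\notin I_n$. We claim that, for large $\beta$, the numbers $\pi_{nj}:=E_{nj}-\beta^{-1}\langle x_n,x_j\rangle$ satisfy

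$$\pi_{jj}=T_j,\qquad|\pi_{nj}|\le T_j\quad(j\in I_n). \tag{15}$$

The equality follows from $E_{jj}=w_j$. For $j=2$ and $j\ge4$ we also have $E_{j-1,j}=w_j$, and thus

$$\pi_{j-1,j}=T_j-\beta^{-1}\langle x_{j-1}-x_j,x_j\rangle .$$

For large $\beta$ this lies in $[0,T_j]$, by (a) and by $x_1\ge x_2\ge0$. The remaining cases are listed in table 1. Each listed value lies in $(-T_j,T_j)$, at distance at least $\frac16$ from the end points. This proves (15).

**Table 1.** The remaining values of $\pi_{nj}$, up to $O(\beta^{-1})$.

| $j$ | $T_j$ | $n$ | $\pi_{nj}$ |
|---|---|---|---|
| $1$ | $3/4$ | $2$ | $-1/4$ |
| $1$ | $3/4$ | $3$ | $0$ |
| $1$ | $3/4$ | $4\le n\le\infty$ | $1/2$ |
| $2$ | $1/2$ | $3,\ 4$ | $-1/3$ |
| $2$ | $1/2$ | $5\le n\le\infty$ | $1/6$ |
| $3$ | $\ge1$ | $2$ | $T_3-1/4$ |
| $\ge3$ | $\ge1$ | $j+1,\ j+2$ | $1-T_j$ |

*Step 3. The subgradients.* Fix $1\le n\le\infty$ and put $U_n(\sigma):=\beta^{-1}\int_\sigma^1x_n$. Let $Q_n$ be the continuous piecewise affine function with the following nodes and values.

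- At $\pm1$, put $Q_n:=U_n$.
- At $\sigma\in S_j$ with $j\in I_n$, put $Q_n(\sigma):=U_n(\sigma)+T_j^{-1}\pi_{nj}\operatorname{sign}[x_j]_\sigma$.
- At $-\frac34$, at $0$, and at the points $\sigma\pm\frac13j^{-C}$ with $\sigma\in S_j$, $j\in I_n$, $j\ge3$, put $Q_n:=b_n$.

By (c), $Q_n$ equals $b_n$ on $[-\frac34,0]$ outside finitely many disjoint intervals, each of which contains no jump point other than its centre. In particular, $Q_n=b_n$ on $S_j$ for $j\notin I_n$.

All jumps of $x_n$ are nodes, so $q_n:=Q_n-U_n$ is affine between consecutive nodes. It vanishes at $\pm1$. At nodes of the second kind, $|q_n|\le1$ by (15). At nodes of the third kind, $q_n=\frac34+O(\beta^{-1})$ if $n\le2$. If $3\le n\le\infty$, then $U_n\ge\beta^{-1}$ at these nodes, and so $1-O(\beta^{-1})\le q_n\le1$. Hence $|q_n|\le1$ everywhere once $\beta$ is large. We fix such a $\beta$.

Moreover, $q_n(\sigma)=\operatorname{sign}[x_n]_\sigma$ on $S_n$. For finite $n$ this follows from $\pi_{nn}=T_n$, and for $n=\infty$ from $q_\infty(0)=1$. By (12),

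$$x_n^*:=-Q_n'=x_n/\beta-q_n'\in\partial P(x_n).$$

Next we have

$$\langle x_n^*,x_j\rangle=\sum_{\sigma\in S_j}[x_j]_\sigma Q_n(\sigma)=E_{nj}\qquad(1\le n,j\le\infty). \tag{16}$$

Indeed, for $j\in I_n$ the sum is $\beta^{-1}\langle x_n,x_j\rangle+\pi_{nj}$. For $j\notin I_n$ it is $b_n$, because the jumps of $x_j$ add up to $1$.

The functions $Q_n$ are uniformly bounded, and for finite $n$ their nodes are at least $\frac13(n+1)^{-C}$ apart. Hence $\|x_n^*\|=O(n^C)$.

*Step 4. The operator.* The system $e_0,\lambda_1,\lambda_\infty,\lambda_2,\lambda_3,\dots$ is triangular, with non-zero diagonal, with respect to $e_0,e_*,e_1,e_2,e_3,\dots$ We can therefore define a linear map $B$ on the finite linear combinations of basis vectors by

$$Be_0:=0,\qquad B\lambda_n:=x_n^*\quad(1\le n\le\infty).$$

For $n\ge3$ we have $v_n=\lambda_n-\lambda_\infty$, so

$$s_n\|Be_n\|\le s_{n-1}\|Be_{n-1}\|+\|x_n^*-x_\infty^*\| .$$

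Thus $\|Be_n\|=O(n^{C+1}/s_n)$, and $B$ extends to a Hilbert–Schmidt operator on $\mathcal H$.

Let $\mathcal Y$ be the closed linear span of the $\lambda_n$, $1\le n\le\infty$, and let $A$ be the adjoint of $B|_{\mathcal Y}$. Then $A$ is compact and $A^\star\lambda_n=x_n^*$. Since $y$ and all $r_j$ lie in $\mathcal Y$, (16) gives

$$Ax_j=y+r_j\qquad(1\le j\le\infty).$$

This also holds for $x_0:=0$. In particular, $Ax_\infty=y$ and $A^\star\lambda_\infty\in\partial P(x_\infty)$, which proves (i).

*Step 5. The iteration.* Suppose that the algorithm has reached $(x_n^*,x_n)$. Its residual is $r_n\neq0$. The step size $t_n:=\mu_n\|r_n\|$ leads to $A^\star(\lambda_n-\mu_nr_n)=x_{n+1}^*$, and hence to $x_{n+1}$. By (14), condition (5) holds, so $t_n$ minimizes $f_n$.

Let $t$ be any minimizer, leading to a pair $(u^*,u)$. Applying (5) to both minimizers gives $\langle u^*-x_{n+1}^*,u-x_{n+1}\rangle=0$. Thus $u=x_{n+1}$ by strong convexity. Every subgradient of $TV$ has mean zero, and therefore

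$$0=\int(u^*-x_{n+1}^*)=\frac{t_n-t}{t_n}\int(x_n^*-x_{n+1}^*)=\frac{t_n-t}{\beta t_n}\int(x_n-x_{n+1}).$$

The last integral is non-zero, by (a) for $n\ge3$ and by inspection for $n\le2$. Hence $t=t_n$, which proves (ii).

*Step 6. Injectivity.* Assume that the jump points accumulate only at $0$. Let $V$ be the closed linear span of the $x_j$, $1\le j\le\infty$. Every $v\in V$ vanishes near $-1$ and is constant between consecutive jump points. For finite $j$ and $\sigma\in S_j$, its jump $[v]_\sigma$ depends continuously on $v\in V$.

The vector $z_j:=\sum_{i\ge0}e_{j+1+2i}/s_{j+1+2i}$ belongs to $\mathcal H$. By (13), $\langle z_j,Ax_i\rangle$ equals $-1/\mu_j$ for $i=j$ and vanishes for all other $1\le i\le\infty$. Since the jump sets are disjoint,

$$[v]_\sigma=-\mu_j\langle z_j,Av\rangle\,[x_j]_\sigma\qquad(\sigma\in S_j)$$

holds for each $v=x_i$, and hence on $V$. If $v\in V$ and $Av=0$, then all these jumps vanish, so $v$ is a multiple of $\chi_0$. As $A\chi_0=y\ne0$, we get $v=0$.

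Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $L:\mathcal X\to\mathcal X$ be compact and injective. The operator $x\mapsto(Ax,L\Pi x)\in\mathcal Y\oplus\mathcal X$ is compact and injective. It maps $x_j$ to $(y+r_j,0)$, and its adjoint maps $(\lambda_n,0)$ to $x_n^*$. So (i) and (ii) hold for it as well. $\square$

### 6.2. Divergence and convergence to a wrong solution

For divergence we use a unit vector which turns more and more slowly through an orthonormal sequence, a device familiar from [4, 7]. Here it is a spike which approaches the jump of $x^\dagger$.

**Theorem 6.1.** *Let $\mathcal X=L^2(-1,1)$, $R=TV$, $\beta>0$, $\delta=0$ and $K>1$. Each of the following situations occurs for some compact operator $A$ into a Hilbert space and some positive multiple $x^\dagger$ of $\chi_0$.*

*(i) The operator $A$ is injective, and the iterates of algorithm 4.1 satisfy*
$$x_n\rightharpoonup x^\dagger,\qquad\|x_n-x^\dagger\|\to\|x^\dagger\|,\qquad TV(x_n)\to+\infty .$$
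*In particular, no subsequence converges strongly.*

*(ii) The iterates converge strongly to a solution $\tilde x$ of (1) with $TV(\tilde x)=(2K-1)\,TV(x^\dagger)$.*

*In both cases $\partial P(x^\dagger)\cap\mathcal R(A^\star)\ne\emptyset$, and every line search has exactly one minimizer.*

**Proof.** If $y$ and $\beta$ are multiplied by the same positive number, then so are $x^\dagger$ and all $x_n$, while $x_n^*$ and $t_n$ do not change. It therefore suffices to treat large $\beta$ and to verify the hypotheses of proposition 6.1.

(i) For $k\ge2$, let $h_k$ equal $2^{k/2}$ on $(-2^{1-k},-2^{-k})$ and zero elsewhere. These functions are orthonormal. Write an integer $m\ge4$ as $m=2^{k+\theta}$ with $k\in\mathbb N$ and $0\le\theta<1$, and put

$$g_m:=\cos(\pi\theta/2)\,h_k+\sin(\pi\theta/2)\,h_{k+1}.$$

Then $g_m\ge0$, $\|g_m\|=1$, $TV(g_m)=O(\sqrt m)$ and $g_m\rightharpoonup0$. Moreover, $\|g_{m+1}-g_m\|=O(m^{-1})$, so $\langle g_m,g_{m+1}\rangle=1-O(m^{-2})$.

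Choose numbers $\alpha_m$ with $0\le\alpha_m-1-m^{-1/4}\le m^{-2}$, and set $u_m:=\chi_0+\alpha_mg_m$. Since $g_m\perp\chi_0$,

$$\langle u_m-u_{m+1},u_{m+1}\rangle=\alpha_{m+1}\big(\alpha_m\langle g_m,g_{m+1}\rangle-\alpha_{m+1}\big)\ge\tfrac14m^{-5/4}-O(m^{-2}).$$

Let $\tilde u_m$ arise from $u_m$ by moving every jump to the left by $\varepsilon_m:=(2m+1)^{-4}$. Then

$$\|\tilde u_m-u_m\|\le TV(u_m)\,\varepsilon_m^{1/2}=O(m^{-3/2}).$$

Hence $\langle\tilde u_m-\tilde u_{m+1},\tilde u_{m+1}\rangle>0$ for large $m$. The integral of $\tilde u_m$ increases strictly with $\alpha_m$, so the $\alpha_m$ can be chosen successively to make consecutive integrals different. For large $m_0$, the functions $x_j:=\tilde u_{m_0+j}$, $j\ge3$, therefore satisfy (a) and (b).

It remains to check (c). The jump points of $\tilde u_m$ have the form $-\varepsilon_m-d$ with $d\in\{0,2^{-k-1},2^{-k},2^{1-k}\}$. They are rational numbers in $[-5/m,-\varepsilon_m]$ with denominators at most $2m(2m+1)^4$. In particular, they accumulate only at $0$. For $m'\ne m$, the number $\varepsilon_m-\varepsilon_{m'}$ is a non-integer with odd denominator. It is therefore not dyadic, and the jump sets are disjoint.

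Consider a jump point of $\tilde u_m$ and a different jump point of $\tilde u_{m'}$. If $m'\ge10/\varepsilon_m$, their distance is at least $\varepsilon_m/2$. Otherwise it is at least the reciprocal of the product of their denominators, and this product is bounded by a power of $m$. So (c) holds for large $C$.

Proposition 6.1 now provides an injective operator. We have $x_j-\chi_0-g_{m_0+j}\to0$ strongly, and $TV(x_j)\ge\|g_{m_0+j}\|_{L^\infty}\to+\infty$. This proves (i).

(ii) For $j\ge3$ take

$$x_j:=K\chi_{-1/2-1/(2j)}-(K-1)\chi_{-1/4+1/(2j)} .$$

These functions are non-negative, distinct and pointwise decreasing in $j$, which gives (a). Conditions (b) and (c) are immediate. The sequence converges strongly to $\tilde x=K\chi_{-1/2}-(K-1)\chi_{-1/4}$, whose total variation is $2K-1$. By (9), $A\tilde x=y$. $\square$

**Remark 6.1.** The construction shows where the proof of theorem 5.1 breaks down. Each step relocates all jumps of the iterate, so the new subgradient is free at the old jump points. With $p_n:=x_n^*-x_n/\beta$, table 1 gives $\langle p_n+p_{n+1},x_n\rangle=1+O(\beta^{-1})$ for $n\ge3$. The $L^1$ argument would produce the asymptotic lower bound $2\,TV(x^\dagger)=2$. Accordingly $\Gamma_n=c_n-c_n'=-1$, and $\|\lambda_n\|$ increases in each of these steps.

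**Remark 6.2.** The divergence is caused only by the missing bound. For every finite $\bar\mu$ the iteration converges strongly to a solution of (1), see [3, section 6]. In situation (i) this solution is $x^\dagger$.

## 7. TV regularization with noisy data

The argument of theorem 5.2 is now unavailable. However, the term $t\delta$ in $f_n$ limits the total length of the dual path. By (6), a long step reduces $\Delta_n$ substantially unless its direction is aligned with the noise, and the aligned steps are controlled by (8). This works for every seminorm and does not need (A1′).

**Theorem 7.1.** *Assume (A1)–(A4) and let $\delta>0$. There is a constant $C_\tau$, depending only on $\tau$ and $\mathcal Y$, such that algorithm 4.1 satisfies*

$$\delta\sum_{n<N}t_n\le C_\tau P(x^\dagger)\qquad\text{and}\qquad P(x_N)\le\big(1+(\tau+1)C_\tau\big)P(x^\dagger).$$

**Proof.** Put $M:=P(x^\dagger)$ and $\kappa:=(1-\tau^{-1})/2$. By (A1), $\mathcal Y^*$ is uniformly convex. Hence there is $\gamma\in(0,1)$ such that unit vectors $\psi,\psi'\in\mathcal Y^*$ with $\|\psi+\psi'\|\ge2(1-\gamma)$ satisfy $\|\psi-\psi'\|\le\kappa$.

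Call an index $n<N$ *aligned* if $\langle\psi_n,y-y^\delta\rangle\ge(1-\gamma)\delta$. Let $\Sigma_1$ be the sum of the $t_n$ over the aligned indices, and let $\Sigma_0$ be the sum over the other indices $n<N$. Summing (6) gives

$$\gamma\delta\,\Sigma_0\le M. \tag{17}$$

If no index is aligned, then $\Sigma_1=0$. Otherwise let $n$ be the last aligned index. For every aligned $k$, testing $\psi_k+\psi_n$ with $y-y^\delta$ gives $\|\psi_k+\psi_n\|\ge2(1-\gamma)$. Thus $\|\psi_k-\psi_n\|\le\kappa$, and

$$\langle\psi_k,Ax_n-y\rangle\ge(1-\kappa)\|r_n\|-\delta\ge\kappa\|r_n\| .$$

For all other $k$ we use $\langle\psi_k,Ax_n-y\rangle\ge-2\|r_n\|$. By (8),

$$2M\ge-\Gamma_n=2\sum_{k<n}t_k\langle\psi_k,Ax_n-y\rangle+t_n\langle\psi_n,Ax_n-y\rangle\ge(\kappa\Sigma_1-4\Sigma_0)\|r_n\| .$$

Since $\|r_n\|>\delta$, this and (17) give $\kappa\delta\,\Sigma_1\le6M/\gamma$. The first assertion follows with $C_\tau:=7/(\kappa\gamma)$. Finally, $x_N^*=A^\star\lambda_N\in\partial P(x_N)$ implies

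$$P(x_N)\le M+\langle\lambda_N,Ax_N-y\rangle\le M+(\tau+1)\,\delta\sum_{n<N}t_n .\qquad\square$$

**Corollary 7.1.** *Let $\Omega$ be a bounded interval, $\mathcal X=L^2(\Omega)$ and $R=TV$, and assume (A1). If (1) has exactly one solution $x^\dagger$ in $BV(\Omega)$, then $x_{N(\delta,y^\delta)}\to x^\dagger$ strongly as $\delta\to0$. This applies in particular to the equation of theorem 6.1(i).*

**Proof.** By theorem 7.1, the stopped iterates are bounded in $BV(\Omega)$, which is compactly embedded in $L^2(\Omega)$, see [1]. Since $\|Ax_N-y\|\le(\tau+1)\delta$, each cluster point for $\delta\to0$ solves (1). It lies in $BV(\Omega)$ by lower semicontinuity, and hence equals $x^\dagger$. $\square$

**Example 7.1.** Consider the test problem of [3], where $\mathcal X=\mathcal Y=L^2(0,1)$ and $[Ax](\sigma)=\int_0^\sigma x$. Let $u\in BV(0,1)$ and $0<h\le\frac12$. On $(0,1-h)$, the forward difference quotient of $Au$ with increment $h$ has $L^2$ norm at most $2\|Au\|/h$. It differs from $u$ by at most $\sqrt h\,TV(u)$ in that norm. The same is true of the backward quotient on $(h,1)$. Thus

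$$\|u\|\le4h^{-1}\|Au\|+2\sqrt h\,TV(u).$$

Take $u=x_N-x^\dagger$ and $h=\delta^{2/3}$. For $R=TV$ and every $x^\dagger\in BV(0,1)$, theorem 7.1 then gives $\|x_N-x^\dagger\|=O(\delta^{1/3})$.

## 8. Summary

We examined the line search of [3] without its upper bound and with starting point zero. For weighted $L^1$ penalties and Hilbert data spaces the bound is superfluous. For the total variation on an interval it cannot be dropped when the data are exact: the iteration may then diverge in norm or reach a wrong solution, even under the source condition. For noisy data in a uniformly smooth space, the noise term in the line search keeps the penalty of the stopped iterate bounded. On an interval this makes the TV iteration a regularization method whenever the solution of bounded variation is unique. We have not decided whether the stopped TV iterates select the $P$-minimizing solution as $\delta\to0$ when there are several solutions.

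## References

[1] Ambrosio L, Fusco N and Pallara D 2000 *Functions of Bounded Variation and Free Discontinuity Problems* (New York: Oxford University Press)

[2] Bolte J and Pauwels E 2022 Curiosities and counterexamples in smooth convex optimization *Math. Program.* **195** 553–603

[3] Boţ R I and Hein T 2012 Iterative regularization with a general penalty term—theory and application to $L^1$ and TV regularization *Inverse Problems* **28** 104010

[4] Genel A and Lindenstrauss J 1975 An example concerning fixed points *Israel J. Math.* **22** 81–6

[5] Gonzaga C C 2000 Two facts on the convergence of the Cauchy algorithm *J. Optim. Theory Appl.* **107** 591–600

[6] Hein T and Kazimierski K S 2010 Accelerated Landweber iteration in Banach spaces *Inverse Problems* **26** 055002

[7] Hundal H S 2004 An alternating projection that does not converge in norm *Nonlinear Anal.* **57** 35–61

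[8] Jin Q 2024 Convergence rates of Landweber-type methods for inverse problems in Banach spaces arXiv:2411.09113

[9] Jin Q and Wang W 2013 Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals *Inverse Problems* **29** 085011

[10] Kiwiel K C and Murty K 1996 Convergence of the steepest descent method for minimizing quasiconvex functions *J. Optim. Theory Appl.* **89** 221–6

[11] Klusowski J M and Siegel J W 2023 Sharp convergence rates for matching pursuit arXiv:2307.07679

[12] Lorenz D A, Schöpfer F and Wenger S 2014 The linearized Bregman method via split feasibility problems: analysis and generalizations *SIAM J. Imaging Sci.* **7** 1237–62

[13] Margotti F and Rieder A 2015 An inexact Newton regularization in Banach spaces based on the nonstationary iterated Tikhonov method *J. Inverse Ill-Posed Probl.* **23** 373–92

[14] Schöpfer F and Schuster T 2009 Fast regularizing sequential subspace optimization in Banach spaces *Inverse Problems* **25** 015013

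[15] Schöpfer F, Schuster T and Louis A K 2008 Metric and Bregman projections onto affine subspaces and their computation via sequential subspace optimization methods *J. Inverse Ill-Posed Probl.* **16** 479–506

[16] Taylor A B, Hendrickx J M and Glineur F 2017 Smooth strongly convex interpolation and exact worst-case performance of first-order methods *Math. Program.* **161** 307–45

[17] Zălinescu C 2002 *Convex Analysis in General Vector Spaces* (River Edge, NJ: World Scientific)
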